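# Minimax estimation of the average growth curve from quantized data with general nonstationary errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

An average growth curve is to be estimated from $m$ independent subjects, measured on a fine common grid, when the record of each subject must be reduced to $B$ bits. The errors have a known, possibly nonstationary, covariance with bounded second derivatives off the diagonal. The quantizers may use shared randomness and the messages of earlier subjects. For curves in a Sobolev ball of order two, we find the order of the minimax integrated squared error for every $B$, and its exact constant when $2^B/\log m$ tends to zero or to infinity. The answer is governed by the jump $\alpha$ of the derivative of the covariance across the diagonal. If $\alpha\not\equiv0$, the risk with one bit per subject is asymptotically

$$\frac{9-4\sqrt2}{144\pi^2}\Big(\int_0^1\sqrt\alpha\Big)^2\frac{\log^3m}{m}\qquad\text{or}\qquad\frac1{32\pi}\Big(\int_0^1\sqrt\alpha\Big)^2\frac{\log^2m}{m},$$

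according as the error law is otherwise unknown or Gaussian. In both cases, of order $\log^2m$ bits are necessary and sufficient for the rate $1/m$. If the error variance is everywhere positive, rounding the individual measurements requires of order $\log^3m$ bits instead. If $\alpha\equiv0$, the threshold is $\log_2\log m+O(1)$ bits, and a single bit for Gaussian errors.

*Key words:* Growth curve, Quantization, Minimax risk, Nonstationary errors, Jump function

## 1 Introduction

In studies of growth or of drug concentration, $m$ subjects are followed over time and the object of interest is the population mean. The usual model is

$$Y_j(x_i)=f(x_i)+\varepsilon_j(x_i),\qquad j=1,\dots,m,\quad i=1,\dots,n,$$

where the $\varepsilon_j$ are independent copies of a centered process with covariance $\rho$.

Kernel estimators of $f$ were analysed by Hart and Wehrly (1986) for stationary errors, by Ferreira et al. (1997) for a parametric nonstationary family, and by Benhenni and Rachdi (2007) for general nonstationary errors. The last paper shows that the best bandwidth depends on the jump function

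$$\alpha(x)=\rho^{(0,1)}(x,x^-)-\rho^{(0,1)}(x,x^+).$$

With exact data this function affects only the second term of the risk, the first being $m^{-1}\int\rho(x,x)\,dx$. Minimax rates for unquantized data can be found in Cai and Yuan (2011), Berger et al. (2024) and Kassi and Patilea (2025).

Benhenni and Rachdi (2006) constructed a consistent estimator for data that are both correlated and quantized. This raises the question of how much accuracy quantization must cost, and how many bits per subject preserve the rate $1/m$. On a common grid that rate needs $n$ to grow as a power of $m$, so recording even one bit of every measurement is expensive.

Related questions have been studied in other models. Zhu and Lafferty (2015) obtained a sharp constant when the final estimator is quantized. In distributed regression with white noise, the unconstrained rate requires a number of bits per machine that is a power of the sample size (Zhu and Lafferty, 2018; Szabó and van Zanten, 2020). For a scalar mean, one-bit messages inflate the risk by $\pi/2$ in the Gaussian case (Kipnis and Duchi, 2022), and by a factor of logarithmic order when only the variance is bounded (Lau and Scarlett, 2026). We know of no corresponding minimax result for the growth curve model.

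We give such results for the covariance class of Benhenni and Rachdi (2007). Quantization moves the jump function into the leading term of the risk, where it appears through $\int\sqrt\alpha$. Under the assumptions of Section 2, the number of bits per subject that is necessary and sufficient for the rate $1/m$ is as follows.

| | $\alpha\not\equiv0$ | $\alpha\equiv0$ |
|---|---|---|
| Unknown error law with covariance $\rho$ | order $\log^2m$ | $\log_2\log m+O(1)$ |
| Gaussian errors | order $\log^2m$ | $1$ |
| Either model, rounded measurements, $\min_x\rho(x,x)>0$ | order $\log^3m$ | not treated |

Several tools are borrowed. Lower bounds through the trace of the quantized Fisher information are due to Barnes et al. (2020). Coding a vector by its length and a random direction goes back to Sakrison (1968); see Isik et al. (2023) for mean estimation. Rescaling by the fourth root of the covariance is used by Aumüller et al. (2024) under privacy constraints. Section 4 uses multilevel sampling (Heinrich, 2001) and periodic quantizers (compare Boufounos, 2012).

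Section 2 treats errors with a nonzero jump function and Section 3 treats smooth errors. Section 4 concerns quantizers that act on one measurement at a time. The proofs are collected in Section 5.

## 2 Estimation from quantized data with a non-regular error process

The design satisfies $0=x_1<\dots<x_n=1$ and $\max_i(x_{i+1}-x_i)=O(1/n)$. All limits are taken as $m\to\infty$ with

$$n^4/m\to\infty.$$

We write $\|\cdot\|$ for the norm of $L_2[0,1]$. For a fixed integer $s\ge2$ and $M>0$, the curve belongs to

$$\mathcal F=\Big\{f:\ \|f\|_{W^s}^2=\sum_{r=0}^s\|f^{(r)}\|^2\le M^2\Big\}.$$

Let $K=K(m)\ge2$ be an integer and let $B=\log_2K$. A *procedure* uses a random variable $U$, independent of the data, and messages

$$Z_j=q_j\big(Y_j(x_1),\dots,Y_j(x_n);\,U,Z_1,\dots,Z_{j-1}\big)\in\{1,\dots,K\}.$$

The estimator $\widehat f$ is a function of $(U,Z_1,\dots,Z_m)$. The procedure may depend on $\rho$, $s$ and $M$. It has *one round* if no $q_j$ uses earlier messages. It has *two rounds* if the subjects form two groups and the only such dependence is that of the second group on the first.

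The minimax risk is

$$\mathcal R=\inf\ \sup\ \mathbb E\|\widehat f-f\|^2.$$

The infimum is over procedures, and the supremum is over $f\in\mathcal F$ and all centered error laws with covariance $\rho$. We write $\mathcal R_G$ for the minimax risk when the errors are Gaussian.

Let $\Sigma$ be the integral operator with kernel $\rho$, with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and orthonormal eigenfunctions $e_k$.

**Assumptions.**

(i) $\rho$ is continuous on $[0,1]^2$ and not identically zero.

(ii) Off the diagonal, $\rho$ has bounded continuous partial derivatives up to order two.

(iii) There is a constant $C$ such that $\|u\|_{W^s}\le C\lambda_k^{-s/2}\|u\|$ whenever $\lambda_k>0$ and $u\in\operatorname{span}(e_1,\dots,e_k)$.

For $s=2$, Assumption (iii) follows from (i) and (ii); see Lemma 8. That lemma also shows that $\alpha$ is well defined and nonnegative. We put

$$L=\log m,\qquad \sigma^2=\int_0^1\rho(x,x)\,dx,\qquad A=\int_0^1\sqrt{\alpha(x)}\,dx.$$

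**Example 1**

(1) For the standard Wiener process, $\alpha=1$. For the Ornstein–Uhlenbeck covariance $\sigma^2e^{-b|x-y|}$, $\alpha=2b\sigma^2$. In both cases $e_k''$ is a multiple of $e_k$ with a factor $O(1/\lambda_k)$, so (iii) holds for every $s$.

(2) Let $\varepsilon(x)=u(x)W(w(x))$, where $W$ is a Wiener process, $u,w\in C^2$, and $w\ge0$ is nondecreasing. Then $\alpha=u^2w'$.

(3) For $\rho(x,y)=(1+b|x-y|)e^{-b|x-y|}$, $\alpha=0$.

**Theorem 2** *Assume (i)–(iii) and $A>0$.*

*(a) Uniformly in $K\ge2$,*

$$m\mathcal R\asymp1+\frac{L^2}{\log(1+K/L)}.$$

*(b) If $K/L\to0$, then*

$$m\mathcal R\sim\frac{\{1-(1-1/s)^{3/2}\}^2}{18\pi^2}\,\frac{A^2L^3}{K-1}.$$

*(c) If $K/L\to\infty$, then*

$$m\mathcal R\sim\sigma^2+\frac{A^2L^2}{8\pi^2s^2\log(K/L)}.$$

*All three upper bounds are attained in one round.*

For Gaussian errors one formula covers every $K$. Define

$$\kappa_K=\sup\ \mathbb E\big|\mathbb E[G\mid q(G)]\big|^2,$$

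where $G$ is a standard normal vector of any dimension and $q$ takes at most $K$ values. Thus $\kappa_K$ is the largest variance that a $K$-point quantizer of Gaussian space can explain. We have $\kappa_2=2/\pi$, and $\kappa_K\sim2\log K$ as $K\to\infty$.

**Theorem 3** *Assume (i)–(iii) and $A>0$. For every sequence $K\ge2$,*

$$m\mathcal R_G\sim\sigma^2+\frac{A^2L^2}{4\pi^2s^2\kappa_K}.$$

*Two rounds suffice.*

**Corollary 4** *Under the same assumptions, $\mathcal R=O(1/m)$ if and only if $\liminf B/\log^2m>0$. Moreover, $m\mathcal R\to\sigma^2$ if and only if $B/\log^2m\to\infty$. The same holds for $\mathcal R_G$.*

**Remark 5**

(1) Take the Ornstein–Uhlenbeck covariance, $s=2$ and $B/\log\log m\to\infty$. Quantization then multiplies the minimax risk asymptotically by
$$1+\frac{b\log^2m}{16\pi^2B\log2}.$$

(2) The order in Theorem 2(a) can be attained knowing only bounds on $\rho$ and its derivatives. Section 5.1 shows that $\rho$ is dominated by the covariance $C(1+\min(x,y))$, and that a procedure built for a covariance keeps its risk bound under any dominated one.

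(3) When $K/L$ has a finite positive limit, we obtain the order of $\mathcal R$ but not its constant.

## 3 Smooth error process

When $\alpha\equiv0$, the sum $S=\sum_k\sqrt{\lambda_k}$ is finite, and it takes over the role of $AL/(2\pi s)$.

**Theorem 6** *Assume (i)–(iii) and $A=0$.*

*(a) Uniformly in $K\ge2$, $\ m\mathcal R\asymp1+L/K$.*

*(b) If $K/L\to0$, then $m\mathcal R\sim S^2L/\{2(K-1)\}$.*

*(c) If $K/L\to\infty$, then $m\mathcal R\to\sigma^2$.*

*(d) If $K=2$, then $m\mathcal R_G\to\pi S^2/2$.*

*Two rounds suffice.*

For Gaussian errors satisfying (i)–(iii), a bounded number of bits per subject therefore gives the rate $1/m$ exactly when the jump function vanishes. A constant $\rho$ is allowed. It corresponds to a scalar mean, for which (b) gives the constant in the logarithmic loss mentioned in the introduction.

## 4 Quantization of individual measurements

Call a procedure *separate* if

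$$Z_j=\big(q_{j1}(Y_j(x_1)),\dots,q_{jn}(Y_j(x_n))\big),$$

where $q_{ji}$ takes $K_{ji}\ge1$ values and $\prod_iK_{ji}\le K$. A measurement with $K_{ji}=1$ is skipped. The maps $q_{ji}$ and the numbers $K_{ji}$ may depend on $U$ and on the messages of earlier subjects.

A *rounding procedure* is a separate procedure in which every $q_{ji}$ is nondecreasing. This includes uniform rounding, dithered rounding and the quantizers of Max (1960) and Lloyd (1982). Let $\mathcal R^{\rm rd}$ and $\mathcal R^{\rm rd}_G$ be the minimax risks over rounding procedures.

**Theorem 7** *Assume (i)–(iii), $A>0$ and $\min_x\rho(x,x)>0$. There are constants $a,c,C>0$ such that the following holds for large $m$.*

*(a) For every $K\ge2$, $\ m\mathcal R_G^{\rm rd}\ge c(1+L^3/\log K)$. If $K\le m^a$, then $m\mathcal R_G^{\rm rd}\ge m^a$.*

*(b) If $K\ge m^{18}$, then $m\mathcal R^{\rm rd}\le C(1+L^3/\log K)$.*

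*(c) If $K\ge2^{12}$ and the errors are Gaussian, some two-round separate procedure has maximal risk at most $Cm^{-1}(1+L^2/\log K)$.*

Thus rounding needs of order $\log^3m$ bits to reach the rate $1/m$, and with a fixed budget it loses a power of $m$. For Gaussian errors, part (c) shows that this loss comes from monotonicity: separate quantizers without that restriction attain the order in Theorem 3.

## 5 Proofs

We fix $\eta\in(0,1/8)$. Exact constants are obtained by letting $\eta\to0$ after $m\to\infty$. The constants $c,C$ may depend on $\eta$ and on the model, but not on $m$ or $K$. Linear interpolation at the design points is denoted by $\mathcal I$, and $\preceq$ is the positive semidefinite order.

### 5.1 Preliminaries

**Lemma 8** *Assume (i) and (ii).*

*(a) The function $\alpha$ is Lipschitz and nonnegative, and $k\sqrt{\lambda_k}\to A/\pi$. If $A=0$, then $\lambda_k=O(k^{-5/2})$.*

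*(b) Assumption (iii) holds for $s=2$.*

*(c) The covariance operator of $\mathcal I\varepsilon-\varepsilon$ has norm at most $\delta_n^2/n^2$, where $\delta_n=O(1)$, and $\delta_n\to0$ if $A=0$.*

*(d) $\rho\preceq C(1+\min(x,y))$, where $C$ depends only on bounds for $\rho$ and its derivatives.*

*Proof.* The first derivatives of $\rho$ are Lipschitz on each side of the diagonal, so $\alpha$ exists and is Lipschitz. The function $\rho^{(0,1)}(x,y)-\alpha(y)1\{y<x\}$ is continuous across the diagonal, hence Lipschitz on the square. Integration gives

$$\rho(x,y)-\rho(x,0)-\rho(0,y)+\rho(0,0)=\int_0^{\min(x,y)}\alpha+\int_0^x\!\!\int_0^y\rho^{(1,1)}.\tag{1}$$

In particular, $\mathbb E(\varepsilon(x+h)-\varepsilon(x))^2=\alpha(x)h+O(h^2)$, so $\alpha\ge0$.

Let $Vu(x)=\int_0^xu$, and let $H$ be the Hilbert–Schmidt operator with kernel $\rho^{(1,1)}$. By (1), the process $\varepsilon-\varepsilon(0)$ has covariance operator $V(\alpha+H)V^*\preceq CVV^*$. This proves (d).

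The operator $\Sigma$ differs from $V\alpha V^*+VHV^*$ by an operator of rank at most two. The singular values of $V$ are $O(k^{-1})$ and those of $H$ are $O(k^{-1/2})$, so those of $VHV^*$ are $O(k^{-5/2})$. The nonzero eigenvalues $\lambda_k^0$ of $V\alpha V^*$ are those of the string $-\lambda u''=\alpha u$, $u'(0)=u(1)=0$. Krein's formula states that $k\sqrt{\lambda_k^0}\to A/\pi$ (Gohberg and Krein, 1970, Chapter VI). By Ky Fan's theorem, a perturbation with singular values $o(k^{-2})$ does not change this limit (Gohberg and Krein, 1969, Chapter II). This proves (a).

Differentiation gives $(\Sigma u)''=-\alpha u+\int\rho^{(2,0)}(\cdot,y)u(y)\,dy$. Hence $\Sigma$ is bounded from $L_2$ to $W^2$. Every $u\in\operatorname{span}(e_1,\dots,e_k)$ equals $\Sigma v$ with $\|v\|\le\|u\|/\lambda_k$, which proves (b).

Let $P_n$ average a function over each design cell. Then $D_n=(\mathcal I-\mathrm{Id})V=V(P_n-\mathrm{Id})$ satisfies $D_n=D_n(\mathrm{Id}-P_n)$. Poincaré's inequality on each cell gives $\|D_n\|\le C/n$. The operator in (c) is $D_n(\alpha+H)D_n^*$, and its norm is at most
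$$Cn^{-2}\{\|\alpha\|_\infty+\|(\mathrm{Id}-P_n)H\|\}.$$
The last term tends to zero because $H$ is compact. ∎

**Dominated covariances.** The maximal risk of a procedure does not increase if all covariances $\rho'\preceq\rho$ are allowed. Indeed, take an error process with covariance $\rho'$. With probability $p$, replace it by a centered Gaussian process with covariance $\{\rho-(1-p)\rho'\}/p$. The new law has covariance $\rho$, and the risk under it is at least $(1-p)^m$ times the original risk. Now let $p\to0$.

**Gaussian quantizers.** Let $G$ be centered Gaussian with covariance $\preceq I$, and let $F$ be an event. Jensen's inequality gives $\exp\langle u,\mathbb E[G\mid F]\rangle\le e^{|u|^2/2}/\mathbb P(F)$. Take $u=\mathbb E[G\mid F]$. It follows that any discrete variable $Z$, with entropy $\mathrm{Ent}(Z)$, satisfies

$$\mathbb E\big|\mathbb E[G\mid Z]\big|^2\le2\,\mathrm{Ent}(Z).\tag{2}$$

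Hence $\kappa_K\le2\log K$. Let $\bar g_K$ be the expected maximum of $K$ independent standard normal variables. Reporting the index of the largest coordinate gives $\kappa_K\ge\bar g_K^2\sim2\log K$.

For any square integrable vector $\psi$ with centroids $c_z=\mathbb E[\psi\mid Z=z]$,

$$\mathbb E|c_Z|^2=\mathbb E\{2\langle c_Z,\psi\rangle-|c_Z|^2\}\le\mathbb E\max_z\{2\langle c_z,\psi\rangle-|c_z|^2\}.\tag{3}$$

The quantizer that selects the maximizing $z$ explains at least this much variance, and it depends only on the projection of $\psi$ on the span of the centroids. So dimension $K$ suffices in the definition of $\kappa_K$. For $K=2$ the cells may be taken to be half-spaces. With $\phi$ and $\Phi$ the normal density and distribution function, this gives $\kappa_2=\sup_t\phi(t)^2/\{\Phi(t)\Phi(-t)\}=2/\pi$.

### 5.2 Lower bounds in Theorems 2, 3 and 6

If $A>0$, put $N=\lfloor m^{(1-2\eta)/(2s)}\rfloor$. If $A=0$, let $N$ be any fixed index with $\lambda_N>0$. Put

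$$\Theta=\prod_{k\le N}[-a_k,a_k],\qquad a_k^2=k\,m^{\eta-1}.$$

Let $\zeta\in\mathbb R^N$ be a bounded random vector, $G\in\mathbb R^N$ a standard normal vector, and $\Omega$ a further random element. These three are independent, and their laws do not depend on $\theta$. We consider models in which a subject's curve is a fixed function of $\zeta$, $\Omega$ and $(G_k+\theta_k\zeta_k)_{k\le N}$, with mean

$$f_\theta=\sum_{k\le N}b_k\theta_ke_k,\qquad 0<b_k\le\sqrt{L\lambda_k}.$$

Put $\psi_k=\zeta_kG_k$ and $v_k=\mathbb E\zeta_k^2$.

**Lemma 9** *Let $0\le k_0\le N$. Suppose that*

$$\sum_{k_0<k\le N}\mathbb E\big(\mathbb E[\psi_k\mid Z]\big)^2\le\kappa$$

*for every $\theta\in\Theta$ and every message $Z$ that a subject may send once $U$ and the earlier messages are fixed. For large $m$, all $f_\theta$ belong to $\mathcal F$, and*

$$m\sup_{\theta\in\Theta}\mathbb E\|\widehat f-f_\theta\|^2\ \ge\ \sum_{k\le k_0}\frac{b_k^2}{v_k+\pi^2m^{-\eta}}+\frac{\big(\sum_{k_0<k\le N}b_k\big)^2}{\kappa+CLm^{-\eta}}.\tag{4}$$

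*Proof.* Since $\lambda_k\le Ck^{-2}$, we have $\|f_\theta\|^2\le CL^2m^{\eta-1}$. Also $\lambda_N^{-s}\le Cm^{1-2\eta}$. Assumption (iii) then gives $\|f_\theta\|_{W^s}\to0$ uniformly.

Fix $U$ and the earlier messages. The probability $p_\theta(z)$ of a message $z$ is smooth in $\theta$, and is either positive or identically zero. Moreover $\partial_kp_\theta(z)=\mathbb E[\psi_k1\{Z=z\}]$. The Fisher information of this message about $\theta_k$ is therefore $\mathbb E(\mathbb E[\psi_k\mid Z])^2$.

Give the $\theta_k$ independent prior densities $a_k^{-1}\cos^2(\pi\theta_k/2a_k)$, whose informations are $\pi^2/a_k^2$. Let $mI_k$ be the information about $\theta_k$ in all the messages, averaged over $U$ and the prior. By the chain rule, $I_k\le v_k$ and $\sum_{k>k_0}I_k\le\kappa$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk for $\theta_k$ below by $(mI_k+\pi^2/a_k^2)^{-1}$. Hence the left side of (4) is at least
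$$\sum_{k\le N}\frac{b_k^2}{I_k+\pi^2m^{-\eta}/k}.$$
Apply the Cauchy–Schwarz inequality to the terms with $k>k_0$. ∎

**Gaussian errors.** Take
$$\zeta_k=1,\qquad b_k=\sqrt{\lambda_k},\qquad G_k=\langle\varepsilon,e_k\rangle/\sqrt{\lambda_k},\qquad \Omega=\varepsilon-\sum_{k\le N}\sqrt{\lambda_k}G_ke_k.$$
Conditioning on $\Omega$ shows that $\kappa=\kappa_K$ is admissible.

If $A>0$ and $k_0$ is fixed, then

$$\sum_{k_0<k\le N}\sqrt{\lambda_k}\sim(1-2\eta)\frac{AL}{2\pi s}.\tag{5}$$

Since $\sum\lambda_k=\sigma^2$, letting $k_0\to\infty$ and $\eta\to0$ in (4) gives the lower bound of Theorem 3. If $A=0$, take $k_0=0$ and let $N$ increase. This gives the lower bound of Theorem 6(d).

**Unknown error law.** We use errors whose variance is spread evenly over many orders of magnitude. Let $Q$ satisfy

$$\mathbb P(Q=0)=1-\eta,\qquad \mathbb P(Q>r)=\eta r^{-2}\quad(r\ge1).$$

Choose levels $m^{1/8}\le T_k\le m^{1/2-\eta}/k$, and put $\zeta_k=Q\,1\{Q\le T_k\}$. Then $v_k=2\eta\log T_k$. Define

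$$Y=\sum_{k\le N}\sqrt{(1-\eta)\lambda_k/v_k}\ \zeta_k(G_k+\theta_k\zeta_k)\,e_k.$$

Its mean is $f_\theta$, with $b_k^2=(1-\eta)\lambda_kv_k$.

The vector with coordinates $\zeta_k(G_k+\theta_k\zeta_k)/\sqrt{v_k}$ has covariance equal to $I$ plus a positive semidefinite matrix of trace at most

$$\sum_k\theta_k^2\,\mathbb E\zeta_k^4/v_k\le\sum_ka_k^2T_k^2\le CLm^{-\eta}.$$

By Mercer's theorem, the covariance of $Y$ is dominated by $\rho$ for large $m$. Thus (4) bounds $m\mathcal R$ from below. We compute $\kappa$ for two choices of $T_k$.

*First choice: $T_k=m^{1/2-\eta}/k$.* For a unit vector $u$, the conditional law of $\langle u,\psi\rangle$ given $Q$ is centered normal with variance at most $Q^2$. Since $\mathbb P(Q>r)\le\eta r^{-2}$ for all $r>0$,

$$\mathbb P(\langle u,\psi\rangle>t)\le\mathbb P(QG_1>t)\le\frac{\eta}{2t^2}.$$

An event $F$ of probability $p$ therefore satisfies

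$$\big|\mathbb E[\psi1_F]\big|\le\int_0^\infty\min\Big(p,\frac{\eta}{2t^2}\Big)dt=\sqrt{2\eta p}.$$

So each value of the message contributes at most $2\eta$ to $\sum_z|\mathbb E[\psi1\{Z=z\}]|^2/\mathbb P(Z=z)$.

On $\{Q=0\}$ both $Y$ and $\psi$ vanish. The value sent for the zero curve has probability at least $1-\eta$, and its contribution is at most $2\eta^2/(1-\eta)$. We may thus take $\kappa=2\eta(K-1)/(1-\eta)$. With $k_0=0$, inequality (4) gives

$$m\mathcal R\ge(1-o(1))\frac{(1-\eta)^2}{K-1}\Big(\sum_{k\le N}\sqrt{\lambda_k\log T_k}\Big)^2.$$

If $A=0$, this yields the lower bound of Theorem 6(b). If $A>0$, the sum is asymptotic to

$$\frac A\pi L^{3/2}\int_0^{(1-2\eta)/(2s)}\sqrt{\tfrac12-\eta-u}\ du.$$

The lower bound of Theorem 2(b) follows from

$$\Big(\int_0^{1/(2s)}\sqrt{\tfrac12-u}\ du\Big)^2=\frac{\{1-(1-1/s)^{3/2}\}^2}{18}.\tag{6}$$

*Second choice: $T_k=T=m^{1/8}$.* All the $\zeta_k$ are now equal, and $v_k=v=\eta L/4$. For $\beta\ge0$ put $h(y)=\mathbb E(2yG_1-y^2-\beta)_+$. Since $\mathbb E(G_1-t)_+\le\phi(t)$ for $t\ge0$,

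$$\int_0^\infty h(y)\frac{dy}y\le2\int_0^\infty\phi\Big(\frac y2+\frac\beta{2y}\Big)dy=2e^{-\beta/2}.$$

The maximum in (3) is nonpositive when $\zeta_1=0$. Given $\zeta_1=r>0$, its expectation is at most $r^2\{\beta+\sum_zh(|c_z|/r)\}$. Integrating against $2\eta r^{-3}dr$ on $[1,T]$ gives the bound $v\beta+4\eta Ke^{-\beta/2}$.

Put $x=8K/L$ and $\beta=2\log(1+x)$. We may then take

$$\kappa=v\Big\{2\log(1+x)+\frac{2x}{1+x}\Big\}.$$

The expression in braces is at most $4\log(1+x)$, and it is asymptotic to $2\log(K/L)$ if $K/L\to\infty$. When $A>0$, (4) and (5) give the lower bounds of Theorem 2(a) and (c). When $A=0$, the choices $k_0=0$ and $k_0=N$ give those of Theorem 6(a) and (c).

### 5.3 Upper bounds in Theorems 2, 3 and 6

**Reduction to finite dimension.** Let $\Pi$ be the orthogonal projection on piecewise polynomials of degree less than $s$ on $\lceil m^{1/(2s)}L\rceil$ equal cells. Each subject computes $X=\Pi\mathcal IY$. This vector lies in the range $\mathcal E$ of $\Pi\mathcal I$, whose dimension is $\bar N\le\min(n,Cm^{1/(2s)}L)$. Its mean $\mu$ satisfies

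$$\|\mu-f\|\le C(m^{-1/2}L^{-s}+n^{-2})=o(m^{-1/2})$$

uniformly on $\mathcal F$. It therefore suffices to estimate $\mu$. The covariance $\widetilde\Sigma$ of $X$ has trace at most $\sigma^2+o(1)$.

Let $\iota:W^s\to L_2$ be the embedding and put $\Gamma_0=2M^2\iota\iota^*$. Its eigenvalues are $O(k^{-2s})$, and $2\langle f,u\rangle^2\le\langle\Gamma_0u,u\rangle$ for $f\in\mathcal F$. Compressing $\Gamma_0$ to $\mathcal E$, define

$$\Gamma_1=\widetilde\Sigma+\Gamma_0+m^{-2/3}I,\qquad \Gamma_2=\widetilde\Sigma+m^{-2/3}I.$$

Then $\mathbb EXX^\top\preceq\Gamma_1$ for large $m$. The operator $\Gamma_2$ will be used after centering.

Let $\Gamma$ be either operator, with decreasing eigenvalues $\gamma_k$. Lemma 8(c) and the min–max principle give

$$\sqrt{\gamma_k}\le\sqrt{\lambda_k'}+\delta_n/n+m^{-1/3},\qquad \bar N(\delta_n/n+m^{-1/3})\le\delta_n+o(1).\tag{7}$$

Here the $\lambda_k'$ are the eigenvalues of $\Sigma+\Gamma_0$ or of $\Sigma$, respectively. In both cases they have the asymptotics of Lemma 8(a). In particular $m^{-2/3}\le\gamma_k\le Ck^{-2}$.

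Divide the eigenvectors of $\Gamma$ into consecutive blocks, starting at the indices $k_1=1$ and $k_{\ell+1}=k_\ell+\lceil\eta k_\ell\rceil$. There are $O(L)$ blocks. Let $d_\ell$ be the size of block $\ell$ and put $t_\ell=d_\ell\sqrt{\gamma_{k_\ell}}$.

Every index in block $\ell$ is smaller than $(1+\eta)k_\ell$. By (7), for any continuous $w\ge0$ on $[0,1/2]$,

$$\sum_\ell t_\ell\,w\Big(\frac{\log k_\ell}L\Big)\le(1+\eta)\frac{AL}\pi\int_0^{1/(2s)}w(u)\,du+o(L).\tag{8}$$

If $A=0$, then $\sum t_\ell=O(1)$, and for $\Gamma=\Gamma_2$ we have

$$\sum_\ell t_\ell\le\sum_k\sqrt{\lambda_{\lceil k/(1+\eta)\rceil}}+o(1).\tag{9}$$

The last series tends to $S$ as $\eta\to0$.

We use the following allocation rule. Suppose that one message can produce an estimate $\widehat X_\ell$ of the component in block $\ell$, with $\mathbb E\|\widehat X_\ell\|^2\le\tau_\ell^2$. Assign each subject independently to block $\ell$ with probability $p_\ell\propto\tau_\ell$, and average the vectors $\widehat X_\ell/p_\ell$. With $m'$ subjects, the mean squared error is at most

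$$\frac1{m'}\Big(\sum_\ell\tau_\ell\Big)^2+\sum_\ell\|\mathrm{bias}_\ell\|^2.\tag{10}$$

All the auxiliary randomness below is included in $U$.

**A code for few messages.** Consider one block, of size $d$, and write $X$ for the component in it. Assume $\mathbb EXX^\top\preceq\gamma I$, where $\gamma=\gamma_{k_\ell}$. Put

$$\Lambda=\Lambda_\ell=(\tfrac12+\eta)L-\log k_\ell,\qquad \Delta=\frac{2\Lambda}{K-1},\qquad a=\eta\sqrt\gamma.$$

For large $m$ we have $\Lambda\ge L/4$.

Draw $g$ uniformly from the unit sphere and $U'$ uniformly from $(0,1)$. Put $y_i=-\Lambda+(i-U')\Delta$ for $i=1,\dots,K-1$. The subject reports how many of the thresholds $a\sinh y_i$ lie below $\xi=\langle g,X\rangle$. The decoder forms

$$\widehat\xi=\Delta a{\sum_i}'\operatorname{sgn}(y_i)\cosh y_i,\qquad \widehat X=d\,\widehat\xi\,g,$$

where the sum is over the thresholds between $0$ and $\xi$.

For any integrable $F$, $\mathbb E\,\Delta\sum_iF(y_i)=\int_{-\Lambda}^\Lambda F$. Hence the conditional mean of $\widehat\xi$ given $(g,X)$ is $\xi$ clipped to $[-T,T]$, where $T=a\sinh\Lambda$.

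The values $|y_i|$ in the sum are spaced by $\Delta$. If $y$ is the largest, then

$${\sum_i}'\cosh y_i\le\Big(1+2\sum_{j\ge1}e^{-j\Delta}\Big)\cosh y=\coth(\Delta/2)\cosh y.$$

Bounding $\cosh^2y$ by $\sum_i'\cosh^2y_i$, we obtain

$$\mathbb E[\widehat\xi^{\,2}\mid g,X]\le\Delta\coth^2(\Delta/2)\int_0^{|\xi|}\sqrt{a^2+t^2}\,dt\le\frac\Delta2\coth^2(\Delta/2)\,(|\xi|+a)^2.$$

Since $\mathbb E\xi^2\le\gamma$, we may take

$$\tau_\ell=(1+\eta)\,t_\ell\sqrt{\frac{\Lambda_\ell}{K-1}}\ \coth\frac{\Lambda_\ell}{K-1}.\tag{11}$$

By rotation invariance, $\mathbb E[\widehat X\mid X]=(1-\beta(\|X\|))X$, where

$$0\le\beta(r)=\frac dr\,\mathbb E\big[|g_1|(r|g_1|-T)_+\big]\le\frac{dr}T\,\mathbb E|g_1|^3\le\frac{\sqrt3\,r}{T\sqrt d}.$$

For a unit vector $u$, the Cauchy–Schwarz inequality gives $|\mathbb E\langle u,X\rangle\beta(\|X\|)|\le\sqrt3\,\gamma/T$. The squared bias is therefore at most

$$\frac{3\gamma}{\eta^2\sinh^2\Lambda}\le C\gamma k_\ell^2\,m^{-1-2\eta}\le Cm^{-1-2\eta}.$$

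Its sum over the blocks is $o(1/m)$.

Use this code with $\Gamma=\Gamma_1$. If $K/L\to0$, the last factor in (11) tends to one uniformly in $\ell$. Then (6), (8) and (10) prove the upper bound of Theorem 2(b). If $K\le C_1L$ for a fixed $C_1$, that factor is bounded. This proves the upper bounds of Theorems 2(a) and 6(a) in that range.

**A code for many messages.** We now code the whole vector $X$. Put

$$\Gamma=\Gamma_1,\qquad t=\operatorname{tr}\Gamma^{1/2}\le\sum_\ell t_\ell,\qquad z=\Gamma^{-1/4}X,\qquad r=\|z\|.$$

Then $\mathbb Er^2\le t=O(L)$ and $\|X\|\le Cr$.

If $r\notin[1/m,m]$, the subject sends a special symbol and $\widehat X=0$. Otherwise it sends two items:

- the value $\widehat r$ obtained by rounding $r$ at random, without bias, to a neighbouring point of the grid $\{(1+\eta)^i/m:i\ge0\}$;
- the index of the vector $g^*$ that maximizes $\langle g_i,z\rangle$ among $J$ independent standard normal vectors $g_1,\dots,g_J$.

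The rounding uses at most $CL$ values, so $J=\lfloor(K-1)/(CL)\rfloor$ is allowed. Choose $C_1$ so that $J\ge2$ when $K>C_1L$. The decoder forms

$$\widehat X=\widehat r\,\Gamma^{1/4}g^*/\bar g_J.$$

Given $X$, the component of $g^*$ along $z$ is a maximum of $J$ standard normal variables. It has mean $\bar g_J$ and, by the Gaussian Poincaré inequality, variance at most one. The orthogonal component is standard normal and independent of it. Writing $X'=X1\{1/m\le r\le m\}$, we get

$$\mathbb E[\widehat X\mid X]=X',\qquad \mathbb E\big[\|\widehat X-X'\|^2\mid X\big]\le(1+\eta^2)\frac{r^2t}{\bar g_J^2}+\eta^2\|X\|^2.$$

Moreover $\|\mathbb EX'-\mu\|\le C(1+t)/m$. The total variance of $X'$ is therefore at most $\mathbb E\|X\|^2-\|\mu\|^2+o(1)\le\sigma^2+o(1)$. Averaging over the subjects gives

$$m\mathcal R\le\sigma^2+\eta^2(\sigma^2+M^2)+(1+\eta^2)\frac{t^2}{\bar g_J^2}+o(1).$$

For $K>C_1L$ we have $\bar g_J^2\ge c\log(1+K/L)$. If $K/L\to\infty$, then $\bar g_J^2\sim2\log(K/L)$. Together with (8), and with $t=O(1)$ when $A=0$, this completes the proofs of Theorem 2 and of Theorem 6(a) and (c).

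**Centering.** Divide $\lceil\eta m\rceil$ subjects into $\lceil L^2\rceil$ nearly equal groups. In each group use the first code with two messages and $\Gamma=\Gamma_1$. Each resulting estimate of $\mu$ has mean squared error at most $CL^5/m$. For large $m$, it is within $L^3m^{-1/2}$ of $\mu$ with probability at least $3/4$.

Following Nemirovski and Yudin (1983), select an estimate $\widehat\mu_0$ that is within $2L^3m^{-1/2}$ of more than half of the estimates, or any estimate if there is none. By Hoeffding's inequality,

$$\|\mu-\widehat\mu_0\|\le3L^3m^{-1/2}\tag{12}$$

except with probability at most $e^{-L^2/8}$. We project the final estimator on the closed convex set $\mathcal F$, so the exceptional event contributes $o(1/m)$ to the risk.

The remaining subjects encode $X-\widehat\mu_0$, and $\widehat\mu_0$ is added back afterwards. On the event (12), the conditional second moment of this vector is dominated by $\Gamma_2$. The first code with $\Gamma=\Gamma_2$, together with (9)–(11), proves Theorem 6(b).

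**A code for Gaussian errors.** If $\log K>\sqrt L$, the upper bound of Theorem 3 follows from Theorem 2(c) and $\kappa_K\le2\log K$. Assume therefore that $\log K\le\sqrt L$, so that $K=m^{o(1)}$.

Center as above, condition on a first round for which (12) holds, and use the blocks of $\Gamma_2$. By adding independent Gaussian noise, the subject turns its component in a block into $X\sim\mathcal N(\delta,\gamma I_d)$. Here $\gamma=\gamma_{k_\ell}$, and $\delta$ is the component of $\mu-\widehat\mu_0$.

Choose a quantizer $q$ on $\mathbb R^D$ as follows, and let $\kappa$ be the variance it explains.

- If $d\ge K>2$, take $D=K$ and $\kappa\ge(1-\eta)\kappa_K$.
- Otherwise take $D=1$ and $q=\operatorname{sgn}$, so that $\kappa=2/\pi$.

Let $c(y)$ be the standard Gaussian centroid of the cell containing $y$. Let $O$ be a uniformly distributed $D\times d$ matrix with orthonormal rows. The subject sends $q(OX/\sqrt\gamma)$, and the decoder forms

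$$\widehat X=\frac{d\sqrt\gamma}{\kappa}\,O^\top c(OX/\sqrt\gamma).$$

Given $O$, the argument of $c$ is distributed as $G+v$, where $v=O\delta/\sqrt\gamma$ and $|v|\le3L^3m^{-1/6}$. The matrix $\mathsf C=\mathbb E\,c(G)G^\top=\mathbb E\,c(G)c(G)^\top$ satisfies $\mathsf C\preceq I$ and $\operatorname{tr}\mathsf C=\kappa$. Also $\mathbb Ec(G)=0$.

Using the likelihood ratio $\exp(\langle v,G\rangle-|v|^2/2)$ and the Cauchy–Schwarz inequality, we get

$$|\mathbb Ec(G+v)-\mathsf Cv|\le(e^{|v|^2}-1-|v|^2)^{1/2}\le|v|^2,$$

$$\mathbb E|c(G+v)|^2\le\kappa+(\mathbb E|G|^4)^{1/2}(e^{|v|^2}-1)^{1/2}=\kappa+o(1).$$

Now $\mathbb E\,O^\top\mathsf CO=(\kappa/d)I$ and $\mathbb E|v|^2=D\|\delta\|^2/(d\gamma)$. The bias is thus at most $D\|\delta\|^2/(\kappa\sqrt\gamma)$. The squared biases sum to at most

$$CK^2m^{2/3}\|\mu-\widehat\mu_0\|^4=o(1/m).$$

We may take $\tau_\ell=(1+o(1))t_\ell/\sqrt\kappa$. For $K=2$ and $A=0$, (9) and (10) prove Theorem 6(d).

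Suppose $A>0$. The blocks with $d_\ell<K$ have $k_\ell\le K/\eta$, apart from possibly the last block. They contribute $O(\log K)=o(L/\sqrt{\kappa_K})$ to $\sum\tau_\ell$. Hence (8) and (10) complete the proof of Theorem 3. ∎

### 5.4 Proof of Theorem 7

**(a)** By Theorem 3 we may assume that $\log K\le L^3$. Use Lemma 9 with the Gaussian family and

$$\eta=1/10,\qquad k_0=\lfloor m^{1/(5s)}\rfloor,\qquad a=1/(100s).$$

Then $N=\lfloor m^{2/(5s)}\rfloor$ and $\sum_{k_0<k\le N}b_k\ge cL$.

Fix $\theta$ and the quantizers $q_i$ of one subject. Call a measurement *fine* if $K_i>m^a$ and *coarse* if $2\le K_i\le m^a$. The number $\nu$ of fine measurements is at most $\log K/(aL)$, and it is zero if $K\le m^a$. There are at most $2L^3$ coarse measurements.

We first show that the coarse messages are nearly determined by $G_1,\dots,G_{k_0}$. Put

$$Y^0=f_\theta+\sum_{k\le k_0}\sqrt{\lambda_k}G_ke_k,\qquad \omega(x)^2=\mathbb E(Y(x)-Y^0(x))^2.$$

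Lemma 8 gives $\int\omega^2\le C/k_0$ and $|\omega(x)-\omega(y)|\le C|x-y|^{1/2}$. If $w=\max\omega$, then $\omega\ge w/2$ on an interval of length $cw^2$. Hence $w\le Ck_0^{-1/4}$.

Suppose that $q_i(Y(x_i))\ne q_i(Y^0(x_i))$. Then either $|Y(x_i)-Y^0(x_i)|>\sqrt w$, or $Y(x_i)$ lies within $\sqrt w$ of one of the $K_i-1$ thresholds. The density of $Y(x_i)$ is bounded because $\min_x\rho(x,x)>0$. For a coarse measurement, this event therefore has probability at most

$$w+Cm^a\sqrt w\le Cm^{-3a/2}.$$

Let $\mathcal G$ be generated by $G_1,\dots,G_{k_0}$ and the exact values of the fine measurements. The message $Z$ can be predicted from $\mathcal G$ with error probability at most $CL^3m^{-3a/2}$. Fano's inequality gives $\mathrm{Ent}(Z\mid\mathcal G)\le m^{-a}$ for large $m$.

Let $G'=(G_k)_{k_0<k\le N}$. Its coordinates are orthonormal, and orthogonal to $G_1,\dots,G_{k_0}$. The fine measurements add at most $\nu$ dimensions to the Gaussian space generating $\mathcal G$. By Bessel's inequality, $\mathbb E|\mathbb E[G'\mid\mathcal G]|^2\le\nu$.

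The residual $G'-\mathbb E[G'\mid\mathcal G]$ is Gaussian, independent of $\mathcal G$, and has covariance $\preceq I$. Applying (2) conditionally on $\mathcal G$, we get

$$\mathbb E\big|\mathbb E[G'\mid Z]\big|^2\le\mathbb E\big|\mathbb E[G'\mid Z,\mathcal G]\big|^2\le\nu+2m^{-a}.$$

So we may take $\kappa=C\log K/L$ in general, and $\kappa=2m^{-a}$ if $K\le m^a$. Both assertions follow from (4).

**(b)** Clip a measurement to $[-m,m]$ and round it to a multiple of $1/m$. This is a nondecreasing quantizer with at most $m^3$ values. Let $Y^\circ$ be the linear interpolant of the measurements rounded in this way. Only a few of its values will be requested, and each requires at most two measurements.

Clipping is a contraction, and it changes a mean by $O(1/m)$. With Lemma 8(d), this gives

$$\|\mathbb EY^\circ-f\|=o(m^{-1/2}),\qquad \mathbb EY^\circ(x)^2\le C,\qquad \mathbb E(Y^\circ(x)-Y^\circ(y))^2\le C(|x-y|+m^{-2}).$$

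Put $\ell_0=\lceil\log_2m\rceil$. A *probe* draws uniformly a level $\ell\in\{0,\dots,\ell_0-1\}$, a dyadic interval $I$ of length $2^{-\ell}$, a point $x$ in the left half of $I$, and a point $x'\in[0,1]$. Let $\chi_I$ equal $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. The probe returns the function

$$Y^\circ(x')+\ell_02^{\ell-1}\{Y^\circ(x)-Y^\circ(x+2^{-\ell-1})\}\chi_I.\tag{13}$$

Given the curve, its mean is the Haar projection of $Y^\circ$ at resolution $2^{-\ell_0}$. Its bias for $f$ is therefore $o(m^{-1/2})$. Its expected squared norm is at most $CL^2$.

A probe uses at most six measurements. Each subject can thus answer $\nu=\lfloor\log K/(18L)\rfloor\ge1$ independent probes. Their average has variance at most $C+CL^2/\nu$. Averaging over the subjects proves (b).

**(c)** Use (13) with $\mathcal IY$ in place of $Y^\circ$. The probe involves two linear statistics: a value, for which we put $h=1$, and an increment over a distance $h=2^{-\ell-1}$. Each has the form $\xi=\sum_iw_iY(x_i)$, with at most two and four terms respectively. Given the positions, $\xi$ is normal with some mean $\delta$ and a known variance $v\le Ch$.

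Fix $\Lambda\ge1$ and put $\omega=1/(\Lambda\sqrt h)$. Round each number $\exp\{\mathrm i\omega w_iY(x_i)\}$, independently and without bias, to one of the four points $\pm1\pm\mathrm i$. This treats the measurements separately and costs at most twelve bits per probe.

The product $P$ of the rounded numbers has modulus at most $4$ and conditional mean $e^{\mathrm i\omega\xi}$. Replace $\xi$ by

$$\widehat\xi=\omega^{-1}e^{\omega^2v/2}\operatorname{Im}P.$$

Then $|\widehat\xi|\le C\Lambda\sqrt h$ and $\mathbb E\widehat\xi=\omega^{-1}\sin(\omega\delta)$.

If $\|f\|_{W^2}\le2M$, the Gagliardo–Nirenberg inequalities give $\|f\|_\infty\le C\|f\|^{3/4}$ and $\|f'\|\le C\|f\|^{1/2}$. Hence

$$|\mathbb E\widehat\xi-\delta|\le\frac{|\delta|^3}{\Lambda^2h}\le C\Lambda^{-2}\|f\|_\infty(\|f'\|^2+\|f\|_\infty^2)\le C\Lambda^{-2}\|f\|^{7/4}.$$

The modified probe has norm at most $C\Lambda L$. Its conditional mean given the curve has norm at most $C\Lambda$, since level $\ell$ contributes at most $C\Lambda2^{-\ell/2}$. With $\nu=\lfloor B/12\rfloor$ probes per subject and half of the subjects, the risk is at most

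$$C\Lambda^2\frac{1+L^2/\nu}{m}+CL\Lambda^{-4}\|f\|^{7/2}+o(1/m).\tag{14}$$

In the first round take $\Lambda=m^{1/6}$, and let $\widehat f_0$ be the projection of the result on $\mathcal F$. The contributions of the subjects are independent and bounded in norm by $C\Lambda L$. Together with the bias bound, this gives $\mathbb E\|\widehat f_0-f\|^4\le CL^4m^{-4/3}$.

In the second round apply the construction with $\Lambda=1$ to the measurements $Y(x_i)-\widehat f_0(x_i)$, and add $\widehat f_0$ back. The bound (14) holds conditionally, with $f-\widehat f_0$ in place of $f$. The expectation of its second term is at most $CL^{9/2}m^{-7/6}=o(1/m)$. This proves (c). ∎
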